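# A Sharp Angle Condition for Proximal-Projection Methods for Nonlinear Mixed Variational-Like Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We seek a fixed point of a nonexpansive mapping that also solves a nonlinear mixed variational-like inequality with operators $T-A$, $g$ and a skew kernel $\eta$, in a real Hilbert space of dimension at least two. The $\eta$-proximal map and a common element are assumed to exist. All Lipschitz and cocoercivity hypotheses are replaced by three acute angles. They bound the deviation from $x-y$ of the nonzero vectors $\eta(x,y)$ and of the increments of the nonconstant operators $T-A$ and $g$. If the sum of the angles is below $\pi/2$, a perturbed proximal-projection method converges linearly, up to the perturbations, at a cost per digit depending only on the angles. If the sum equals $\pi/2$, the solution set is convex and an exhaustive outer approximation method converges strongly to the nearest common element. If the sum exceeds $\pi/2$ and the space is infinite-dimensional, no deterministic method converges on all such problems, even weakly. For Lipschitz relaxed cocoercive data, a rescaled three-step method converges throughout the range below $\pi/2$.

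**Keywords** mixed variational-like inequalities; proximal-projection methods; common elements; nonexpansive mappings; $\delta$-monotone mappings.

**MR Subject Classification** 47H05; 47H09; 47J20; 47J25

## 1. Introduction

Variational-like inequalities arise when the difference $y-x$ in a variational inequality is replaced by a kernel $\eta(y,x)$. The associated subdifferential need not be monotone, and its proximal map need not be nonexpansive [4]. Convergence is therefore usually proved by restricting the constants until a fixed point map becomes a contraction.

Noor and Huang [2] and Noor [3] used three-step schemes to find solutions of variational inequalities that are fixed by a nonexpansive mapping. Fang [1, Theorem 4.1] extended their results to mixed variational-like inequalities and allowed summable errors. In that theorem $T$ and $g$ are Lipschitz and relaxed cocoercive, $A$ is Lipschitz, and $\eta$ is strongly monotone and Lipschitz. The conditions on the constants ensure that
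$$(1+\tau)\xi+\tau\zeta<1, \tag{1.1}$$
where $\tau$, $\xi$ and $\zeta$ are Lipschitz bounds for the proximal map, $I-g$ and $I-\rho(T-A)$.

Later work such as [5] enlarges the class of proximal operators. For $\eta(x,y)=x-y$ one can use monotonicity of a pair of operators, as in Pang and Yao [6]. The recent rates for pairs in [7, 8] assume strong monotonicity and Lipschitz continuity. Splitting methods for nonmonotone inclusions have been analysed under fixed quadratic inequalities [9, 10] and under gain bounds [11]. To our knowledge, these results neither give a rate depending on angles alone nor determine when the common element problem can be solved at all.

In this paper we keep only three angles, one each for $T-A$, $g$ and $\eta$ (Assumption 2.1). Let $\Theta$ be their sum, and suppose that a common element exists.

- For $\Theta<\pi/2$ we obtain linear convergence without Lipschitz continuity or strong monotonicity. Errors that merely tend to zero preserve strong convergence (Theorem 4.1).
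- For $\Theta=\pi/2$ solutions need not be unique, and we obtain strong convergence to the nearest common element (Theorem 4.2).
- For $\Theta>\pi/2$ no deterministic method converges on all problems in infinite dimensions, even within Fang's class of data (Theorem 4.3).

For Fang's class, the three-step scheme with one extra scale parameter works whenever $\Theta<\pi/2$ (Theorem 4.4). This contains [1, Theorem 4.1]. The two methods for non-Lipschitz data are of theoretical interest: the first has a very large constant, and the second comes with no rate.

The addition of operator angles goes back to Gustafson [12]. Geometric separation combined with a homotopy is also used in feedback theory [13]. Our main tool for non-Lipschitz operators is Kovalev's quasisymmetry theorem [14]. Other borrowed devices are credited where they occur.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, $P_K$ is the metric projection, and $S:K\to K$ is nonexpansive with fixed point set $\mathrm{Fix}(S)$. We are given $T,A,g:H\to H$, $\eta:H\times H\to H$ and a proper function $\varphi:H\to\mathbb R\cup\{+\infty\}$. Put $B=T-A$. The problem is to find $x\in H$ with $g(x)\in\operatorname{dom}\varphi$ and
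$$\langle B(x),\eta(y,g(x))\rangle+\varphi(y)-\varphi(g(x))\ge0,\qquad\forall y\in H. \tag{2.1}$$
Its solution set is denoted by $Z$. A *common element* is a point of $Z\cap\mathrm{Fix}(S)$.

**Special cases.** The kernel $\eta(x,y)=x-y$ gives the mixed variational inequality. If moreover $A=0$ and $\varphi$ is the indicator of $K$, we obtain the general variational inequality of [3], and for $g=I$ the problem of [2].

**Definition 2.1** ([4]) *For $u\in\operatorname{dom}\varphi$, the set $\partial_\eta\varphi(u)$ consists of all $\omega$ with $\langle\omega,\eta(y,u)\rangle\le\varphi(y)-\varphi(u)$ for every $y\in H$. It is empty for other $u$.*

We write $J_\rho=(I+\rho\partial_\eta\varphi)^{-1}$ and $\Gamma=\{(u,b):-b\in\partial_\eta\varphi(u)\}$. Then
$$x\in Z\iff(g(x),B(x))\in\Gamma,\qquad u\in J_\rho(w)\iff(u,(u-w)/\rho)\in\Gamma. \tag{2.2}$$

The notation $\angle(a,b)\le\alpha$ means $\langle a,b\rangle\ge\cos\alpha\,\|a\|\|b\|$. Angles between nonzero vectors satisfy the triangle inequality, and $\|a'-a\|\le s\|a\|$ with $s<1$ implies $\angle(a,a')\le\arcsin s$. The symbol $\Delta$ denotes the difference of a quantity at two points.

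**Definition 2.2** *An operator $f:H\to H$ has angle at most $\alpha<\pi/2$ if $\angle(f(x)-f(y),x-y)\le\alpha$ for all $x,y\in H$.*

These are the $\delta$-monotone mappings of [14].

**Assumption 2.1** The numbers $\psi_1,\psi_2,\theta$ lie in $[0,\pi/2)$, and:

(i) $\eta(x,y)=-\eta(y,x)$, and for $x\ne y$ we have $\eta(x,y)\neq0$ and $\angle(\eta(x,y),x-y)\le\theta$;

(ii) $I+\rho\partial_\eta\varphi$ has range $H$ for some $\rho>0$;

(iii) $\dim H\ge2$, and $B$ and $g$ are nonconstant with angles at most $\psi_1$ and $\psi_2$, respectively.

We put
$$\psi=\psi_1+\psi_2,\quad\Theta=\psi+\theta,\quad\psi_0=\max\{\psi_1,\psi_2\},\quad c=\cos\psi_0,\quad\tau=1/\cos\theta.$$

The next assumption describes the data of [1, Theorem 4.1], without the smallness condition (1.1). Recall that $f$ is relaxed $(\gamma,r)$-cocoercive if $\langle\Delta f,\Delta x\rangle\ge-\gamma\|\Delta f\|^2+r\|\Delta x\|^2$.

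**Assumption 2.2** The operator $T$ is relaxed $(\gamma,r)$-cocoercive and $\mu$-Lipschitz, $g$ is relaxed $(\gamma_1,r_1)$-cocoercive and $\mu_1$-Lipschitz, and $A$ is $k$-Lipschitz. The kernel is skew, $\langle\eta(x,y),x-y\rangle\ge\sigma\|x-y\|^2$, $\|\eta(x,y)\|\le\delta\|x-y\|$, and (ii) above holds. The constants satisfy
$$0<r-\gamma\mu^2\le\mu,\quad0<r_1-\gamma_1\mu_1^2\le\mu_1,\quad0<k<\mu,\quad0<\sigma\le\delta.$$

Under Assumption 2.2 we set
$$\psi_T=\arccos\frac{r-\gamma\mu^2}{\mu},\quad\psi_A=\arcsin\frac k\mu,\quad\psi_2=\arccos\frac{r_1-\gamma_1\mu_1^2}{\mu_1},\quad\theta=\arccos\frac\sigma\delta,$$
together with $\psi_1=\psi_T+\psi_A$ and $\Theta=\psi_1+\psi_2+\theta$. Then Assumption 2.1(i) holds and $\tau=\delta/\sigma$.

**Lemma 2.1** *Under Assumption 2.1(i) and (ii), any two points of $\Gamma$ satisfy*
$$\langle\Delta u,\Delta b\rangle\le\sin\theta\,\|\Delta u\|\|\Delta b\|. \tag{2.3}$$
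*For every $\rho>0$, the map $J_\rho$ is single-valued, defined on $H$ and $\tau$-Lipschitz. A closed subspace invariant under $J_1$ is invariant under every $J_\rho$.*

**Proof** Adding two subgradient inequalities gives $\langle b-b',\eta(u,u')\rangle\le0$. Hence nonzero increments $\Delta u$, $\Delta b$ make an angle of at least $\pi/2-\theta$, which is (2.3). It follows that $\|\Delta u-\rho\Delta b\|\ge\cos\theta\,\|\Delta u\|$, so $J_\rho$ is single-valued and $\tau$-Lipschitz on its domain.

Suppose that $J_\rho$ is defined on $H$ and $\tau|1-\rho/\rho'|<1$. Then
$$u\mapsto J_\rho\big((\rho/\rho')w+(1-\rho/\rho')u\big)$$
is a contraction, and its fixed point is $J_{\rho'}(w)$ by (2.2). The construction preserves closed invariant subspaces, and finitely many such steps reach any parameter. □

The next lemma is due to Kovalev. We include a proof, from which the constants can be computed.

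**Lemma 2.2** ([14]) *There are $\Lambda,p\ge1$, depending only on $\psi_0$, with the following property. If $\dim H\ge2$ and $f:H\to H$ is nonconstant with angle at most $\psi_0$, then $f$ is a coercive homeomorphism of $H$ onto $H$, and for $z\ne x$*
$$\|f(y)-f(x)\|\le\chi\Big(\frac{\|y-x\|}{\|z-x\|}\Big)\|f(z)-f(x)\|,\qquad\chi(t):=\Lambda\max\{t^p,t^{1/p}\}. \tag{2.4}$$

**Proof** Let $\omega=\pi/4-\psi_0/2$, so that $c=\sin2\omega>\sin\omega$. Put $\ell=\|z-x\|$, $\bar x=(x+z)/2$ and $M(s)=\sup\{\|f(w)-f(x)\|:\|w-\bar x\|\le s\}$.

If $\|w-\bar x\|\le\frac\ell2\sin\omega$, then $w-x$ and $z-w$ make angles at most $\omega$ with $z-x$. So $f(w)-f(x)$ and $f(z)-f(w)$ make angles at most $\pi/2-\omega$ with $z-x$. Adding their components along $z-x$ gives
$$M(\tfrac\ell2\sin\omega)\le\|f(z)-f(x)\|/\sin\omega.$$

Next let $s<\|y-\bar x\|\le s/\cos\omega$ and $a=f(y)-f(x)$. The directions of $y-w$, for $\|w-\bar x\|\le s$, fill a cone of half-angle at least $\pi/2-\omega$. Since $\dim H\ge2$, one such unit direction $d$ satisfies $\langle a,d\rangle\le\|a\|\sin\omega$. For the corresponding $w$,
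$$c(\|a\|-M(s))\le\langle f(y)-f(w),d\rangle\le\|a\|\sin\omega+M(s).$$
Thus $M(s/\cos\omega)\le2M(s)/(c-\sin\omega)$. Iterating, we find $\Lambda_0,p_0$ depending only on $\psi_0$ such that
$$\|f(y)-f(x)\|\le\Lambda_0t^{p_0}\|f(z)-f(x)\|\qquad\text{if }\|y-x\|\le t\ell,\ t\ge1.$$
In particular $f$ is injective.

For small ratios put $x_s=x+s(z-x)$ and $\beta(s)=\langle f(x_s)-f(x),z-x\rangle/\ell$. The last estimate, centred at $x_{s/2}$, gives
$$\beta(s)-\beta(s/2)\ge c\|f(x_s)-f(x_{s/2})\|\ge(c/\Lambda_0)\beta(s/2).$$
So $\|y-x\|\le2^{-j}\ell$ implies
$$\|f(y)-f(x)\|\le(\Lambda_0/c)\beta(2^{-j})\le(\Lambda_0/c)(1+c/\Lambda_0)^{-j}\|f(z)-f(x)\|.$$
This proves (2.4). By (2.4), $f$ and its inverse are continuous, and $\|f(x)\|\to\infty$ as $\|x\|\to\infty$. The angle bound then makes $f$ coercive, and the Minty–Browder theorem makes it onto. □

**Lemma 2.3** *Let $\Theta<\pi/2$ and $\kappa=\sin(\pi/4-\Theta/2)$. If $\Delta u,\Delta b$ satisfy (2.3) and $\angle(a_1,a_2)\le\psi$, then*
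$$\kappa\min\{\|a_1\|,\|a_2\|\}\le\max\{\|\Delta u-a_1\|,\|\Delta b-a_2\|\}.$$

**Proof** Otherwise all four vectors are nonzero, and the angle between $\Delta u$ and $\Delta b$ is less than $\psi+2\arcsin\kappa=\pi/2-\theta$. This contradicts (2.3). □

**Lemma 2.4** ([19]) *Let $0\le E_{n+1}\le(1-\alpha_n)E_n+\alpha_n\beta_n+\gamma_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\beta_n\to0$, $\gamma_n\ge0$ and $\sum\gamma_n<\infty$. Then $E_n\to0$.*

## 3. Algorithms

Let Assumption 2.1 hold with $\Theta<\pi/2$, and fix a unit vector $e$. We first rescale (2.1) about a centre $x$ at a radius $D>0$. Put
$$U=\|g(x+De)-g(x)\|,\qquad W=\|B(x+De)-B(x)\|,\qquad\rho=U/W,$$
$$\hat g(v)=\frac{g(x+Dv)-g(x)}U,\qquad\hat B(v)=\frac{B(x+Dv)-B(x)}W,$$
$$\hat J(w)=\frac{J_\rho(g(x)-\rho B(x)+Uw)-g(x)}U.$$
Here $U,W>0$ by Lemma 2.2, and $\hat J$ is $\tau$-Lipschitz. Define
$$f=\hat g+\hat B,\qquad h=\hat g-\hat B,\qquad C=h\circ f^{-1},\qquad R=2\hat J-I.$$
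Lemma 2.2 applies to $f$. Since $\angle(\Delta\hat g,\Delta\hat B)\le\psi<\pi/2$,
$$\max\{\|\Delta\hat g\|,\|\Delta\hat B\|,\|\Delta h\|\}\le\|\Delta f\|. \tag{3.1}$$
Thus $C$ is nonexpansive, and $C(0)=0$.

The set $\hat\Gamma=\{((u-g(x))/U,(b-B(x))/W):(u,b)\in\Gamma\}$ satisfies (2.3), and
$$y=R(w)\iff\Big(\frac{y+w}2,\frac{y-w}2\Big)\in\hat\Gamma. \tag{3.2}$$
Hence $x+Dv\in Z$ if and only if $y=f(v)$ satisfies $y=R(Cy)$. This is a Peaceman–Rachford equation [15], but $R$ may expand distances. We approach it through the equations $y=R(tCy)$ with $t\uparrow1$.

The following constants depend only on $\psi_1,\psi_2,\theta$. Define $\nu>0$ by $(1+2\tau)\chi(\nu)=\kappa/\Lambda$, and put
$$\varepsilon_0=\frac1{8\chi(8/\nu)},\qquad t_j=1-\Big(1-\frac\kappa5\Big)^j,\qquad s_j=t_{j+1}-t_j=\frac{\kappa(1-t_j)}5.$$
Let $N$ be the least nonnegative integer with $2\Lambda(1-t_N)\le\kappa\varepsilon_0$, and let $\varepsilon=2^{-N-1}\varepsilon_0$.

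We use two subroutines. The first inverts $f$ approximately, by normalized steps of geometrically decreasing length as in the Shor–Goffin subgradient method [16]. Given $y$, start from $v^0=0$ and $\ell_0=1+(\Lambda\|y\|)^p$, and iterate
$$v^{i+1}=v^i-\frac{c\ell_i}2\,\frac{f(v^i)-y}{\|f(v^i)-y\|},\qquad\ell_{i+1}=\ell_i\sqrt{1-3c^2/4}.$$
Stop at the first $v^i$ with $\|f(v^i)-y\|\le\varepsilon$, and call it $V(y)$.

The second subroutine is recursive. Put $\Phi_0(y,z)=R(z)$. Let $\Phi_{j+1}(y,z)$ be the result of applying twice, starting from $y$, the map
$$y'\mapsto\Phi_j\big(y',\,z+s_jh(V(y'))\big). \tag{3.3}$$

**Algorithm 3.1** Choose $x_0\in H$ and $D_{-1}>0$. For $n\ge0$:

1. With centre $x_n$, try the radii $D_{n-1}/2,\ D_{n-1},\ 2D_{n-1},\dots$ in turn. Let $D_n$ be the first for which
$$\|\hat J(0)\|\le\kappa/\Lambda. \tag{3.4}$$
2. With centre $x_n$ and radius $D_n$, apply the map $\Phi_N(\cdot,0)$ exactly $N+1$ times, starting from $0$. Call the result $y$.
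3. Put $x_{n+1}=SP_K[x_n+D_nV(y)]+d_n$, where $d_n\in H$ is an error.

For $\Theta=\pi/2$ we project $x_0$ onto shrinking outer approximations, as in [17], although our sets need not be convex. Let $(w_j)_{j\ge1}$ enumerate the smallest set that contains $x_0$ and $e$ and is closed under rational linear combinations and the maps $g,B,J_1,SP_K$. Each $w_j$ is obtained by finitely many evaluations. The closure $H_0$ of this set is a nonzero subspace invariant under the four maps.

For $w\in H_0$ consider the following conditions on a triple $(z,u,b)$:
$$\angle(u-g(w),z-w)\le\psi_2,\qquad\angle(b-B(w),z-w)\le\psi_1, \tag{3.5}$$
$$\langle u-J_1w,\ b-J_1w+w\rangle\le\sin\theta\,\|u-J_1w\|\,\|b-J_1w+w\|, \tag{3.6}$$
$$\|SP_Kw-z\|\le\|w-z\|. \tag{3.7}$$

**Algorithm 3.2** For $n\ge1$, let $\Omega_n$ be the set of $z\in H$ for which some pair $u,b\in H$ satisfies (3.5)–(3.7) for all $w\in\{w_1,\dots,w_n\}$. Choose $x_n\in\Omega_n$ with $\|x_n-x_0\|\le\operatorname{dist}(x_0,\Omega_n)+1/n$.

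**Remark 3.1** The conditions involve only inner products of $z,u,b$ with one another and with finitely many known vectors. Choosing $x_n$ is therefore a finite-dimensional problem that needs no further evaluations.

For Lipschitz data a much cheaper scheme is available. Given $\lambda,\rho>0$, put
$$F(x)=x-\lambda\big[g(x)-J_\rho(g(x)-\rho B(x))\big].$$
By (2.2), the fixed point set of $F$ is $Z$.

**Algorithm 3.3** Given $x_0\in H$, numbers $a_n,b_n,c_n\in[0,1]$ and errors $d_n,d_n',d_n''\in H$, put
$$\begin{aligned}z_n&=(1-c_n)x_n+c_nSP_KF(x_n)+d_n'',\\y_n&=(1-b_n)x_n+b_nSP_KF(z_n)+d_n',\\x_{n+1}&=(1-a_n)x_n+a_nSP_KF(y_n)+d_n.\end{aligned}$$
For $\lambda=1$ this is [1, Algorithm 3.1].

## 4. Main results

We treat the cases $\Theta<\pi/2$, $\Theta=\pi/2$ and $\Theta>\pi/2$ in turn, and then return to Algorithm 3.3.

**Theorem 4.1** *Let Assumption 2.1 hold with $\Theta<\pi/2$. Then (2.1) has exactly one solution $x^*$. If $x^*\in\mathrm{Fix}(S)$, then Algorithm 3.1 is well defined and*
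$$\|x_n-x^*\|\le D_n\le L\Big(2^{-n}\big(D_{-1}+\|x_0-x^*\|\big)+\sum_{j<n}2^{j-n}\|d_j\|\Big).$$
*In particular, $x_n\to x^*$ strongly whenever $d_n\to0$. Computing $x_n$ takes at most*
$$L\big(n+\max\{0,\log_2(D_{n-1}/D_{-1})\}\big)$$
*evaluations of $T,A,g,S,P_K$ and the maps $J_\rho$. The constant $L$ depends only on $\psi_1,\psi_2,\theta$.*

**Proof** In Steps 1–5 the centre $x$ and the radius $D$ are fixed. Put
$$m(v,v')=\min\{\|\hat g(v)-\hat g(v')\|,\ \|\hat B(v)-\hat B(v')\|\}.$$
Both $\hat g$ and $\hat B$ vanish at $0$ and have norm one at $e$. So (2.4) gives, for $v\neq0$,
$$\|\hat g(v)\|,\ \|\hat B(v)\|\le\chi(\|v\|),\qquad m(v,0)\ge1/\chi(1/\|v\|). \tag{4.1}$$
Apply (2.4), centred at $v'$, to both terms of $1\le\|\hat g(e)-\hat g(v')\|+\|\hat g(0)-\hat g(v')\|$, and do the same for $\hat B$. For $v\ne v'$ this yields
$$2\chi\Big(\frac{1+\|v'\|}{\|v-v'\|}\Big)\,m(v,v')\ge1. \tag{4.2}$$

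*Step 1. A stability estimate.* Let $t\in[0,1]$, and let $y=f(v)$ and $y'=f(v')$ satisfy $y=R(tCy+z)$ and $y'=R(tCy'+z')$. We claim that
$$\max\{(1-t)\|y-y'\|,\ m(v,v')\}\le\|z-z'\|/\kappa. \tag{4.3}$$
Define $a_1,a_2$ by
$$2a_1=\Delta y+t\Delta C=(1+t)\Delta\hat g+(1-t)\Delta\hat B,$$
$$2a_2=\Delta y-t\Delta C=(1-t)\Delta\hat g+(1+t)\Delta\hat B.$$
They lie in the convex cone generated by $\Delta\hat g$ and $\Delta\hat B$, so $\angle(a_1,a_2)\le\psi$. By (3.2), the pair $(a_1+\Delta z/2,\ a_2-\Delta z/2)$ is a difference of two points of $\hat\Gamma$. Lemma 2.3 gives $\kappa\min_i\|2a_i\|\le\|\Delta z\|$. Moreover $\|2a_i\|\ge(1-t)\|\Delta y\|$, $\|2a_1\|\ge\|\Delta\hat g\|$ and $\|2a_2\|\ge\|\Delta\hat B\|$. This proves (4.3).

*Step 2. Existence and uniqueness.* We show by induction that $y=R(t_jCy+z)$ has a solution $P_j(z)$ for every $z$. By (4.3) it is then unique, and $P_j$ is Lipschitz with constant $1/(5s_j)$. We have $P_0=R$. If $P_j$ exists, then $y\mapsto P_j(z+s_jCy)$ is a contraction with constant $1/5$, and its fixed point is $P_{j+1}(z)$.

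Put $y_j=P_j(0)$ and $v_j=f^{-1}(y_j)$. Since $y_0=R(t_jCy_0-t_jCy_0)$, estimate (4.3) gives $m(v_j,v_0)\le\|Cy_0\|/\kappa$. By (4.2) and $\chi(0+)=0$, the sequence $(v_j)$ is bounded. Therefore
$$y_j=R(Cy_j+z_j),\qquad z_j:=-(1-t_j)h(v_j)\to0.$$
Now (4.3) with $t=1$ gives $m(v_i,v_j)\to0$ as $i,j\to\infty$, and (4.2) shows that $(v_j)$ is a Cauchy sequence. Its limit $v^*$ satisfies $f(v^*)=R(h(v^*))$, so $x^*=x+Dv^*\in Z$. Uniqueness follows from (4.3) with $t=1$ and $z=z'=0$, together with (4.2).

*Step 3. The test.* We claim that
$$\|x-x^*\|\le\nu D\ \Longrightarrow\ (3.4)\ \Longrightarrow\ \|x-x^*\|\le D. \tag{4.4}$$
Since $\hat J(h(v^*))=\hat g(v^*)$, we have $\|\hat J(0)\|\le(1+2\tau)\chi(\|v^*\|)$. This gives the first implication.

The points $(\hat g(v^*),\hat B(v^*))$ and $(\hat J(0),\hat J(0))$ lie in $\hat\Gamma$. Lemma 2.3 with $a_1=\hat g(v^*)$ and $a_2=\hat B(v^*)$ gives $\kappa\,m(v^*,0)\le\|\hat J(0)\|$. If $\|v^*\|>1$, then $m(v^*,0)>1/\Lambda$ by (4.1), and (3.4) fails.

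*Step 4. The subroutines.* Let $\bar v=f^{-1}(y)$. By (3.1) and (4.1), $\|\bar v\|\le\ell_0$. If $d=\|v^i-\bar v\|\le\ell_i$, the angle bound for $f$ gives
$$\|v^{i+1}-\bar v\|^2\le d^2-c^2\ell_id+c^2\ell_i^2/4\le\ell_{i+1}^2.$$
The last inequality holds at $d=0$ and at $d=\ell_i$, hence in between by convexity. Consequently
$$\|f(v^i)-y\|\le\chi(\ell_i)\|f(\bar v+e)-f(\bar v)\|\le4\chi(\ell_i)\chi(\ell_0+1).$$
So $V(y)$ is found in a number of steps bounded in terms of the angles and an upper bound for $\|y\|$. By (3.1), $\|h(V(y))-Cy\|\le\varepsilon$.

We next prove by induction that
$$\|\Phi_j(y,z)-P_j(z)\|\le\tfrac14\|y-P_j(z)\|+2^j\varepsilon. \tag{4.5}$$
The case $j=0$ is trivial. Assume (4.5), and put
$$\bar y=P_{j+1}(z)=P_j(z+s_jC\bar y),\qquad\tilde y=P_j(z+s_jh(V(y))).$$
Then $\|\tilde y-\bar y\|\le(\|y-\bar y\|+\varepsilon)/5$. The image $y^+$ of $y$ under (3.3) therefore satisfies
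$$\|y^+-\bar y\|\le\tfrac14\|y-\bar y\|+\tfrac54\|\tilde y-\bar y\|+2^j\varepsilon\le\tfrac12\|y-\bar y\|+(2^j+\tfrac14)\varepsilon.$$
Applying this twice gives (4.5) for $j+1$, because $\frac32(2^j+\frac14)\le2^{j+1}$.

*Step 5. Accuracy and cost of one iteration.* Suppose that (3.4) holds. Then $\|v^*\|\le1$, so $y^*=f(v^*)$ satisfies $\|Cy^*\|\le\|y^*\|\le2\Lambda$. Also $y^*=R(t_NCy^*+(1-t_N)Cy^*)$. Comparing $y^*$ with $y_N$ by (4.3), we get
$$m(v_N,v^*)\le\varepsilon_0,\qquad\|y_N\|\le2\Lambda+2\Lambda/\kappa\le4\Lambda/\kappa.$$
By (4.5) and $4^{-N}\le1-t_N$, the point $y$ produced in part 2 of the algorithm satisfies
$$\|y-y_N\|\le4^{-N}\Lambda/\kappa+\tfrac43\,2^N\varepsilon\le2\varepsilon_0.$$
Hence $\|f(V(y))-f(v_N)\|\le3\varepsilon_0$, and (3.1) gives $m(V(y),v^*)\le4\varepsilon_0$. By (4.2) and the choice of $\varepsilon_0$,
$$\|V(y)-v^*\|\le\nu/4. \tag{4.6}$$

This computation calls $R$ exactly $(N+1)2^N$ times and $V$ at most $(N+1)2^{N+1}$ times. Every argument of $V$ is $0$ or an earlier output of $R$. If these have norm at most $Y$ so far, the next argument of $R$ has norm at most $Y+\varepsilon$, because $\sum_js_j\le1$. The next output then has norm at most $2+(2\tau+1)(Y+\varepsilon)$, because $\|R(0)\|\le2$. Thus all arguments of $V$ are bounded in terms of the angles alone. By Step 4, so is the number of evaluations.

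*Step 6. The outer iteration.* By (4.4), the search for $D_n$ terminates and $\|x_n-x^*\|\le D_n$. Since $SP_K$ is nonexpansive and fixes $x^*$, (4.6) gives
$$\|x_{n+1}-x^*\|\le\nu D_n/4+\|d_n\|.$$
Either $D_{n+1}=D_n/2$, or the radius $D_{n+1}/2$ failed the test. In the second case $\nu D_{n+1}/2<\|x_{n+1}-x^*\|$. In both cases
$$D_{n+1}\le D_n/2+2\|d_n\|/\nu.$$
Likewise $D_0\le\max\{D_{-1}/2,\ 2\|x_0-x^*\|/\nu\}$, and the error bound follows. Iteration $j$ performs $2+\log_2(D_j/D_{j-1})$ tests. Summing over $j<n$ and using Step 5 gives the evaluation count. □

**Example 4.1** Let $H\ne\{0\}$ be a complex Hilbert space, regarded as a real one. Take
$$B(x)=\|x\|x-b_0,\qquad g(x)=\|x\|^{-1/2}x,\qquad\eta(x,y)=e^{i\pi/4}(x-y),$$
with $g(0)=0$, and let $\varphi$ be the indicator of a nonempty closed convex set. Assumption 2.1(ii) follows from Stampacchia's theorem for the coercive operator $e^{-i\pi/4}I$.

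Away from $0$, the derivatives of $B$ and $g$ are symmetric and positive, with condition number $2$. The Kantorovich inequality and integration along segments give $\psi_1=\psi_2=\arcsin\frac13$. Thus $\Theta=2\arcsin\frac13+\frac\pi4<\frac\pi2$. Neither $B$ nor $g$ is Lipschitz or strongly monotone.

In Theorem 4.1, as in [1], the inequality alone determines $x^*$. At the threshold $Z$ can be infinite-dimensional, as it is for the unperturbed data in the proof of Theorem 4.3. The mapping $S$ then takes part in selecting the limit.

**Theorem 4.2** *Let Assumption 2.1 hold with $\Theta=\pi/2$. Then $Z$ is closed and convex. If $Z\cap\mathrm{Fix}(S)\ne\varnothing$, every sequence generated by Algorithm 3.2 converges strongly to the common element nearest to $x_0$.*

**Proof** Here $0<\psi\le\pi/2$ and $\sin\theta=\cos\psi$. For $\lambda>0$ define the quadratic form
$$Q_\lambda(u,b)=2\langle u,b\rangle-\cos\psi\,\big(\lambda\|u\|^2+\lambda^{-1}\|b\|^2\big).$$
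The inequality $\langle u,b\rangle\le\cos\psi\,\|u\|\|b\|$ holds exactly when $Q_\lambda(u,b)\le0$ for all $\lambda>0$. In particular, $Q_\lambda\le0$ on differences of points of $\Gamma$. We use two further facts.

(a) For $(u,b)\in H^2$ and $\lambda>0$, the choice $u'=J_{1/\lambda}(u-b/\lambda)$ gives a point $(u',b')\in\Gamma$ with $b-b'=\lambda(u-u')$. For this point,
$$Q_\lambda(u-u',b-b')=2\lambda(1-\cos\psi)\|u-u'\|^2.$$

(b) Let nonzero vectors $u,b$ make the angle $\psi$ exactly. Then the vectors $d$ with $\angle(u,d)\le\psi_2$ and $\angle(b,d)\le\psi_1$ form a single ray in the span of $u$ and $b$. This is the equality case of the triangle inequality on the sphere.

*Step 1. Convexity.* The set $Z$ is closed, being the zero set of $g-J_1\circ(g-B)$. Let $z_0\ne z_1$ be solutions. Put $X_i=(g(z_i),B(z_i))$ and $X_t=(u_t,b_t)=(1-t)X_0+tX_1$ for $t\in[0,1]$. Let $e_1,e_2$ be the unit vectors along $u_1-u_0$ and $b_1-b_0$. Their angle is at most $\psi$ by Assumption 2.1(iii) and at least $\psi$ by (2.3).

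Every quadratic form $Q$ with $Q(X_1-X_0)=0$ satisfies
$$Q(X-X_t)=(1-t)Q(X-X_0)+tQ(X-X_1). \tag{4.7}$$
First take $Q=Q_\lambda$ with $\lambda=\|b_1-b_0\|/\|u_1-u_0\|$. Then $Q_\lambda(X-X_t)\le0$ for all $X\in\Gamma$, and (a) gives $X_t\in\Gamma$.

Next take
$$Q(u,b)=\langle u,b\rangle-\cos\psi\,\langle u,e_1\rangle\langle b,e_2\rangle.$$
This form vanishes at $X_1-X_0$ and is nonnegative on all increments $(\Delta g,\Delta B)$. By (4.7), $Q(g(x)-u_t,B(x)-b_t)\ge0$ for every $x$. Substitute $x=g^{-1}(u_t+sa)$ with $a\in H$ arbitrary, divide by $s>0$, and let $s\to0$. With $z_t=g^{-1}(u_t)$ and $\beta=B(z_t)-b_t$, we obtain $Q(a,\beta)\ge0$ for every $a$. Hence $\beta=\cos\psi\,\langle\beta,e_2\rangle e_1$, which forces $\beta=0$. So $z_t\in Z$.

By (b), the vectors $z_t-z_0$ and $z_1-z_t$ lie on one ray. The continuous path $t\mapsto z_t$ therefore traverses the segment $[z_0,z_1]$, and $Z$ is convex.

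*Step 2. A projection property.* Let $\tilde H$ be a Hilbert space containing $H$, and let $(z,u,b)\in\tilde H^3$ satisfy (3.5)–(3.7) for every $w\in H_0$. Write $z=\bar z+z^\perp$ with $\bar z\in H_0$ and $z^\perp\perp H_0$, and decompose $u$ and $b$ likewise. We show that $\bar z$ is a common element.

Apply (a) to $(\bar u,\bar b)$. By Lemma 2.1, the resulting point $(u',b')$ lies in $H_0^2$. It equals $(J_1w,J_1w-w)$ for $w=u'-b'$. Since $Q_\lambda$ is additive over orthogonal decompositions, (3.6) gives
$$2\lambda(1-\cos\psi)\|\bar u-u'\|^2+Q_\lambda(u^\perp,b^\perp)\le0. \tag{4.8}$$
As $\lambda$ is arbitrary, $\langle u^\perp,b^\perp\rangle\le\cos\psi\,\|u^\perp\|\|b^\perp\|$.

The restriction of $g+B$ to $H_0$ is continuous, monotone and coercive. So there is $x\in H_0$ with $g(x)+B(x)=\bar u+\bar b$. By (3.5), $\angle(u-g(w),b-B(w))\le\psi$ for $w\in H_0\setminus\{z\}$, and by continuity for all $w\in H_0$. Taking $w=x$ yields
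$$-\|\bar u-g(x)\|^2+\langle u^\perp,b^\perp\rangle\ge\cos\psi\,\|u^\perp\|\|b^\perp\|.$$
Therefore
$$\bar u=g(x),\qquad\bar b=B(x),\qquad\langle u^\perp,b^\perp\rangle=\cos\psi\,\|u^\perp\|\|b^\perp\|. \tag{4.9}$$

Suppose first that $u^\perp$ and $b^\perp$ are both nonzero. By (3.5) at $w=x$ and by (b), the vector $z-x$ lies in their span. Hence $\bar z=x$.

Suppose instead that $u^\perp=0$. Then (3.5) reads
$$\langle g(x)-g(w),\bar z-w\rangle\ge\cos\psi_2\,\|g(x)-g(w)\|\|z-w\|,\qquad w\in H_0.$$
If $\bar z\ne x$, the left side is negative at $w=(x+\bar z)/2$. So $\bar z=x$. For $w\ne x$ we then get $\|x-w\|\ge\cos\psi_2\,\|z-w\|$, and letting $w\to x$ gives $z=x$. The second condition in (3.5) now gives $\|B(x)-B(w)\|\ge\cos\psi_1\,\|b^\perp\|$ for $w\neq x$, so $b^\perp=0$. The case $b^\perp=0$ is symmetric.

Thus $\bar z=x$ in every case, and $u^\perp,b^\perp$ are both zero or both nonzero. By (4.9), some $\lambda>0$ has $Q_\lambda(u^\perp,b^\perp)=0$. For this $\lambda$, (4.8) gives $(g(x),B(x))=(u',b')\in\Gamma$, so $\bar z\in Z$. Finally, (3.7) at $w=\bar z$ gives $\|SP_K\bar z-\bar z\|^2+\|z^\perp\|^2\le\|z^\perp\|^2$. Hence $\bar z\in\mathrm{Fix}(S)$.

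*Step 3. Convergence.* The set of common elements is nonempty, closed and convex. Let $x^*$ be its point nearest to $x_0$. The triple $(x^*,g(x^*),B(x^*))$ satisfies (3.5)–(3.7) for every $w$. Thus $x^*\in\Omega_n$ and $\|x_n-x_0\|\le\|x^*-x_0\|+1/n$.

Let $u_n,b_n$ witness that $x_n\in\Omega_n$. Since $(x_n)$ is bounded, we can choose two points $w,w'$ of $(w_j)$, far away in nearly opposite directions, such that the unit vectors along $x_n-w$ and $x_n-w'$ have a sum of norm at most $c$ for all $n$. Adding the corresponding inequalities (3.5) gives
$$c\|u_n\|\le2\|g(w)\|+2\|g(w')\|$$
for large $n$. So $(u_n)$ is bounded, and so is $(b_n)$ by the same argument.

Any subsequence has a further subsequence on which $(x_n,u_n,b_n)$ converges weakly to some $(z^\circ,u^\circ,b^\circ)$ and the Gram matrix of $x_n-z^\circ$, $u_n-u^\circ$, $b_n-b^\circ$ converges. Realize the limit matrix by three vectors of $\mathbb R^3$, and append them to the weak limits. This gives a triple $(z,u,b)$ in $\tilde H=H\oplus\mathbb R^3$. All inner products in (3.5)–(3.7) pass to the limit. So the triple satisfies these conditions for every $w_j$, and by continuity for every $w\in H_0$.

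By Step 2, $\bar z$ is a common element. Since $x_0\in H_0$,
$$\|\bar z-x_0\|^2+\|z^\perp\|^2=\lim\|x_n-x_0\|^2\le\|x^*-x_0\|^2.$$
Hence $z=\bar z=x^*$, and $\lim\|x_n-x^*\|=\|z-x^*\|=0$ along the subsequence. The whole sequence therefore converges to $x^*$. □

For the converse, a *deterministic method* is any rule that at step $n$ chooses a point, receives the values of $T,A,g$ there, and outputs $x_n$. Its choices may depend on all earlier answers and on complete knowledge of $\eta,\varphi,K,S$ and the constants. The three algorithms above, run without errors and with fixed selection rules, are of this kind if the latest iterate is repeated during inner computations.

**Theorem 4.3** *Let $H$ be infinite-dimensional. Fix either angles as in Assumption 2.1 or constants as in Assumption 2.2, with $\Theta>\pi/2$. For every deterministic method there is a problem satisfying that assumption, with $K=H$, $S=I$ and $Z\ne\varnothing$, on which the outputs do not converge weakly to a point of $Z$.*

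**Proof** We first encode an arbitrary scalar Lipschitz equation in (2.1). Identify $H$ with the complexification $E\oplus iE$ of an infinite-dimensional real Hilbert space $E$. Put $t=\pi/(2\Theta)<1$. Let $\varphi$ be the indicator of $E$, and let
$$\eta(x,y)=\delta e^{it\theta}(x-y),\qquad g_0(x)=\mu_1e^{it\psi_2}x,\qquad B_0(x)=\mu_0e^{-it\psi_1}x.$$
Under Assumption 2.1 take $\delta=\mu_1=\mu_0=1$. Under Assumption 2.2 take $\mu_0=\mu\cos(t\psi_A)$. Then
$$\Gamma=\{(u,b):u\in E,\ \operatorname{Re}(e^{-it\theta}b)=0\}.$$
The range condition holds because $E+ie^{it\theta}E=H$. Write $e^{it\psi_2}x=v(x)+iv'(x)$ with $v(x),v'(x)\in E$. Since $t\Theta=\pi/2$,
$$\operatorname{Im}g_0(x)=\mu_1v'(x),\qquad\operatorname{Re}(e^{-it\theta}B_0(x))=\mu_0v'(x).$$

Fix a unit vector $e_0\in E$ and a small $s>0$, and let $G:E\to\mathbb R$ be $1$-Lipschitz. If $\psi_1>0$, put
$$g=g_0,\qquad B(x)=B_0(x)+sG(v(x))e^{it\theta}e_0.$$
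If $\psi_1=0$, then $\psi_2>0$, and we put $B=B_0$ and $g(x)=g_0(x)+isG(v(x))e_0$. In either case
$$Z=\{x:\ v'(x)=0,\ G(v(x))=0\}. \tag{4.10}$$

Because $t<1$, the required assumption holds for some $s>0$ independent of $G$. For Assumption 2.1 take $T=B$ and $A=0$. For Assumption 2.2, where $\psi_1>0$, take $T=\mu e^{-it\psi_T}I$ and $A=T-B$, and note that $\|T-B_0\|=\mu\sin(t\psi_A)<k$.

We now construct $G$ while the method runs, using fresh orthogonal directions as in the resisting oracles of [18]. Keep two pairs $(w^\pm,h^\pm)\in E\times[0,\infty)$, initially $(\pm e_0,1)$. Answer each query using the current function
$$G(v)=\min_\pm\sqrt{\|v-w^\pm\|^2+(h^\pm)^2}. \tag{4.11}$$

Let $v_n$ be the $v$-coordinate of query $n\ge0$. After the output $x_n$, choose a unit vector $e_{n+1}\in E$ orthogonal to $e_0,\dots,e_n,v_0,\dots,v_n$. Select the minus pair if $\langle v(x_n),e_0\rangle\ge0$, and the plus pair otherwise. Replace the selected pair $(w,h)$ by
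$$\big(w+\tfrac{\sqrt3}2he_{n+1},\ h/2\big).$$
This does not change $\|v_j-w\|^2+h^2$ for any $j\le n$.

Both pairs converge, since their moves are geometrically summable. Define the final $G$ by (4.11) with the limiting pairs. It is $1$-Lipschitz and agrees with every answer, so the method produces the same outputs on the final problem.

The zeros of $G$ are the limits $w^\pm$ of those pairs that were selected infinitely often. At least one pair was, so $Z\ne\varnothing$ by (4.10). Also $\langle w^\pm,e_0\rangle=\pm1$. Suppose that $x_n$ converges weakly to a solution with $v$-coordinate $w^+$. Then $\langle v(x_n),e_0\rangle\to1$, so the plus pair was selected only finitely often, which is a contradiction. The same argument applies to $w^-$. □

**Remark 4.1** Let $H$ be infinite-dimensional and fix $\psi_1,\psi_2,\theta\in[0,\pi/2)$. By Theorems 4.1–4.3, some deterministic method converges strongly to a common element on every problem that satisfies Assumption 2.1 and has one, if and only if $\Theta\le\pi/2$.

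**Theorem 4.4** *Let Assumption 2.2 hold, in any dimension. For $\lambda,\rho>0$ put*
$$\xi=|1-\lambda\mu_1e^{i\psi_2}|,\qquad\zeta=|1-\lambda\rho\mu e^{i\psi_T}|+\lambda\rho k,\qquad q=\tau\sqrt{\xi^2+\zeta^2+2\xi\zeta\sin\theta}.$$

*(i) The map $F$ is $q$-Lipschitz.*

*(ii) Parameters with $q<1$ exist if and only if $\Theta<\pi/2$. In that case one may take*
$$\lambda=\frac{\cos\psi_2}{\mu_1},\qquad\lambda\rho=\frac{\cos\psi_1}{\mu\cos\psi_A}. \tag{4.12}$$

*(iii) If $q<1$, then $Z$ is a single point $x^*$. If also $x^*\in\mathrm{Fix}(S)$, $\sum a_n=\infty$, $\sum\|d_n\|<\infty$ and $d_n',d_n''\to0$, then Algorithm 3.3 converges strongly to $x^*$.*

**Proof** (i) A triangle with sides $\xi,\zeta$ enclosing the angle $\pi/2+\theta$ has circumdiameter $q$. The law of sines gives
$$\arcsin(\xi/q)+\arcsin(\zeta/q)=\pi/2-\theta. \tag{4.13}$$
Here $\zeta>0$, and the identity also holds when $\xi=0$.

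For two distinct points put $a=\Delta x-\lambda\Delta g$, $b=\Delta x-\lambda\rho\Delta B$ and $w=\Delta F$. We have $\langle\Delta g,\Delta x\rangle\ge\mu_1\cos\psi_2\,\|\Delta x\|^2$ and $\langle\Delta T,\Delta x\rangle\ge\mu\cos\psi_T\,\|\Delta x\|^2$. Expanding squares and using the Lipschitz bounds gives $\|a\|\le\xi\|\Delta x\|$ and $\|b\|\le\zeta\|\Delta x\|$.

By (2.2), the pair $((w-a)/\lambda,\ (w-b)/(\lambda\rho))$ is a difference of two points of $\Gamma$. If $\|w\|>q\|\Delta x\|$, then $w-a$ and $w-b$ are nonzero. Comparing each with $w$ and using (4.13), we see that their angle is less than $\pi/2-\theta$. This contradicts (2.3).

(ii) By (4.13), $q<1$ holds exactly when $\xi,\zeta<1$ and $\arcsin\xi+\arcsin\zeta+\theta<\pi/2$.

Suppose that $q<1$. The complex disc with centre $1$ and radius $\xi$ contains a point of argument $\psi_2$. The disc with centre $1$ and radius $\zeta$ contains the disc with centre $\lambda\rho\mu e^{i\psi_T}$ and radius $\lambda\rho k$, and hence a point of argument $\psi_1$. So $\psi_2\le\arcsin\xi$ and $\psi_1\le\arcsin\zeta$, and $\Theta<\pi/2$.

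Conversely, if $\Theta<\pi/2$, then (4.12) gives
$$\xi=\sin\psi_2,\qquad\zeta=\frac{\sin\psi_T+\cos\psi_1\sin\psi_A}{\cos\psi_A}=\sin\psi_1,$$
so $q<1$.

(iii) The contraction $F$ has a unique fixed point $x^*$. If $x^*\in\mathrm{Fix}(S)$, the $q$-Lipschitz map $SP_KF$ also fixes it. With $E_n=\|x_n-x^*\|$ we get in turn
$$\|z_n-x^*\|\le E_n+\|d_n''\|,\qquad\|y_n-x^*\|\le E_n+\|d_n'\|+\|d_n''\|,$$
$$E_{n+1}\le(1-(1-q)a_n)E_n+a_n(\|d_n'\|+\|d_n''\|)+\|d_n\|.$$
Lemma 2.4 gives $E_n\to0$. □

**Remark 4.2** The hypotheses of [1, Theorem 4.1] give Assumption 2.2 and (1.1) with $\lambda=1$. Since $q\le\tau(\xi+\zeta)$, that theorem is a special case of Theorem 4.4. For comparison, let $\sigma=\delta$, $\psi_T=\psi_2=\alpha$ and $k\to0$. Condition (1.1) then requires $\alpha<\arcsin\frac13\approx19.5^\circ$. Theorem 4.4 covers every $\alpha<45^\circ$, and Theorem 4.3 excludes every $\alpha>45^\circ$ in infinite dimensions.

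**Remark 4.3** Under Assumption 2.2 with $\Theta=\pi/2$ and $\psi_1<\pi/2$, the choice (4.12) gives $q=1$. If common elements exist, they are exactly the fixed points of the nonexpansive map $(F+SP_K)/2$. Halpern's iteration [20] can then replace Algorithm 3.2.
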